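# THE LIKELIHOOD RATIO AND THE MINIMAL PENALTY FOR SMOOTH TRANSITION REGRESSION TREES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper determines how much a Smooth Transition Regression Tree (STR-Tree) overfits when its slopes, locations and leaf values are unrestricted. The errors are Gaussian, and the covariates have a density bounded above and below on a cube of fixed dimension. The true tree may mix smooth and sharp splits. Its splits must have distinct locations on each variable and be visible in the regression function, a condition that holds for generic leaf values. With $T$ observations and a fixed number $j$ of superfluous splits, the likelihood ratio statistic is at most $2j\log T+O_p(\log\log T)$. Equality holds if $j\ge4$ or if the true tree has a sharp split. When both the true and the fitted trees are sharp, the leading term is $2\lfloor j/2\rfloor\log T$. The minimal penalty for selecting the size of an STR-Tree is therefore $2\log T$ per split, twice the value for sharp trees. In particular, BIC is consistent over trees with $o((\log T)^{1/4})$ splits, without compactness or identification of the larger models.

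KEYWORDS. Regression trees, smooth transition, likelihood ratio, loss of identification, information criteria.

## 1. INTRODUCTION

HOW MANY SPLITS a regression tree should have is the central question of tree modeling. For the STR-Tree, which replaces the sharp splits of Breiman, Friedman, Olshen, and Stone (1984) by logistic ones, the question is delicate. Da Rosa, Veiga, and Medeiros (2008), who introduced the model, point out that a tree with a superfluous split is not identified. The likelihood ratio then loses its $\chi^2$ distribution, and they conclude that information criteria are hard to interpret. This leads them to grow the tree by Lagrange Multiplier tests, and it leaves open what the likelihood ratio actually does. Moreover, their theory assumes a compact parameter space, whereas their simulations produce very large slope estimates and include splits of infinite slope.

Likelihood ratios under loss of identification have been studied since Davies (1977) and Hartigan (1985). Consistency of penalized likelihood is known under regularity conditions that keep the parameters bounded. See Keribin (2000) and Gassiat and van Handel (2013) for mixtures, and Rynkiewicz (2006) for neural networks. Mendes (2026) treats multiple-regime smooth transition regressions, leaving aside the limit of infinite slopes. For unrestricted parameters, the closest work is Fukumizu (2003). He showed that two redundant hidden units give a neural network a likelihood ratio of order at least $\log T$, by building functions concentrated near single observations. See also Hagiwara and Fukumizu (2008). Such order statements cannot decide whether BIC is consistent, because the penalty of BIC is itself of order $\log T$. For step functions of one variable the constant is understood; see Yao (1988) and Siegmund and Venkatraman (1995).

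This paper finds the constant for STR-Trees, under the three assumptions of Section 2. The upper bound rests on the fact that a tree can concentrate near an observation only at the location of a steep split, however large its leaf values are. The lower bound uses a mechanism that sharp trees do not have. The exponentially small tail of one split allows each later split to isolate one observation. This seems to waste the first split, but an exact cancellation between two leaves recovers it once four splits are available. Consequently, information criteria are valid for STR-Trees with penalties above $2\log T$ per split and fail with penalties below it.

Section 2 sets up the model. Section 3 gives the results on the likelihood ratio, and Section 4 applies them to model building. Section 5 concludes. All proofs are in the appendix.

## 2. SMOOTH AND SHARP REGRESSION TREES

2.1. **Mathematical Formulation.** The data follow

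$$y_t=f(\mathbf x_t)+\varepsilon_t,\qquad t=1,\dots,T. \tag{1}$$

Each parent node $v$ of a binary tree carries a split, that is, a variable $s_v\in\{1,\dots,m\}$, a slope $\gamma_v\in(0,\infty]$ and a location $c_v\in\mathbb R$. Its transition function is

$$G_v(\mathbf x)=\frac1{1+e^{-\gamma_v(x_{s_v}-c_v)}},$$

read as $\mathbf 1\{x_{s_v}>c_v\}$ when $\gamma_v=\infty$. The split is *smooth* if $\gamma_v<\infty$ and *sharp* otherwise. The root has weight 1, and the children of a node with weight $B_v$ have weights $B_vG_v$ and $B_v(1-G_v)$. The tree defines the function $\sum_\ell\beta_\ell B_\ell$, where the sum runs over the leaves. Every node weight belongs to the span of the leaf weights.

Let $\mathcal F_K$ be the set of all such functions with at most $K$ *splits*. The architecture and all parameters are free. Let $\mathcal S_K\subset\mathcal F_K$ consist of the trees that have only sharp splits. Define

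$$SSR_K=\inf_{g\in\mathcal F_K}\sum_{t=1}^T\big(y_t-g(\mathbf x_t)\big)^2,$$

and define $SSR^\sharp_K$ in the same way over $\mathcal S_K$. The infima need not be attained.

2.2. **Main Assumptions.**

ASSUMPTION 1. *The vectors $\mathbf x_t$ are independent and identically distributed on $[0,1]^m$, with $m$ fixed and a density between $1/\Lambda$ and $\Lambda$ for some $\Lambda<\infty$.*

ASSUMPTION 2. *The errors are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of the covariates.*

A split of $f$ is called *visible* in the following cases.

- It is sharp, and $f$ jumps across the hyperplane $x_{s_v}=c_v$ at some interior point of the cube that lies on the hyperplane of no other sharp split.
- It is smooth, and there is an open box, met by no such hyperplane, with the following property. On every line through the box in direction $s_v$, the function $f$ continues from the box to a meromorphic function with a pole of real part $c_v$.

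ASSUMPTION 3. *The function $f$ is a tree with $K^*\ge0$ splits. Splits on the same variable have distinct locations, and every split is visible.*

The covariates may be dependent. Visibility says that no split is redundant. Suppose that the locations are distinct and that every leaf has positive weight on some open subset of the cube. The jump or the residue at $v$ is then linear in the leaf values, and it is nonzero for $f=B_vG_v$. Hence visibility holds for all leaf values outside finitely many hyperplanes.

## 3. THE LIKELIHOOD RATIO

3.1. **Superfluous Splits.** For $j\ge0$, twice the log-likelihood ratio of the trees with $j$ additional splits against the true function is

$$LR_j=\frac1{\sigma^2}\Big(\sum_t\varepsilon_t^2-SSR_{K^*+j}\Big).$$

When $f\in\mathcal S_{K^*}$, define $LR_j^\sharp$ in the same way from $SSR^\sharp_{K^*+j}$.

THEOREM 1. *Under Assumptions 1–3, the following hold for every fixed $j\ge0$.*

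*(a) $LR_j\le 2j\log T+O_p(\log\log T)$.*

*(b) If $j\ge4$, or if $f$ has a sharp split, then*

$$LR_j=2j\log T+O_p(\log\log T). \tag{2}$$

*(c) If $f$ has no sharp split, then $LR_1=O_p(\log\log T)$ and $LR_j\ge2(j-1)\log T-O_p(\log\log T)$.*

THEOREM 2. *Under Assumptions 1–3, if all splits of $f$ are sharp, then for every fixed $j\ge0$*

$$LR^\sharp_j=2\lfloor j/2\rfloor\log T+O_p(\log\log T).$$

Since $LR_0$ and $LR^\sharp_0$ are $O_p(\log\log T)$, the same expansions hold for the usual statistics that compare the fitted trees of sizes $K^*$ and $K^*+j$. Table 1 collects the leading constants. The two bracketed entries are only bounds, and I do not determine their exact values.

TABLE 1. Coefficient of $\log T$ in the likelihood ratio.

| Fitted trees | True tree | $j=1$ | $j=2$ | $j=3$ | $j\ge4$ |
|---|---|---|---|---|---|
| Sharp | All splits sharp | 0 | 2 | 2 | $2\lfloor j/2\rfloor$ |
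| STR-Tree | Some split sharp | 2 | 4 | 6 | $2j$ |
| STR-Tree | No split sharp | 0 | [2, 4] | [4, 6] | $2j$ |

REMARK 1. *The comparison of a tree with a tree that has one more split is the one discussed by da Rosa, Veiga, and Medeiros (2008). Its statistic is $O_p(\log\log T)$ when all true splits are smooth. A single sharp split anywhere in the true tree raises it to $2\log T$.*

3.2. **Isolating Observations.** Say that $\mathcal F_{K^*+j}$ *isolates* the observations $t_1,\dots,t_k$ with values $v_1,\dots,v_k$ if the vector

$$\Big(f(\mathbf x_t)+\sum_{i=1}^kv_i\mathbf 1\{t=t_i\}\Big)_{t\le T}$$

is a limit of vectors $(g(\mathbf x_t))_{t\le T}$ with $g\in\mathcal F_{K^*+j}$. The lower bounds in Theorem 1 come from the following result.

THEOREM 3. *Let Assumptions 1 and 3 hold, and let $j\ge1$. In each case below there are $k$ disjoint nonrandom open boxes such that, almost surely, $\mathcal F_{K^*+j}$ isolates any $k$ observations taken one from each box.*

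*(a) If $f$ has a sharp split, then $k=j$ and the values are arbitrary.*

*(b) If $f$ has no sharp split, then $k=j-1$ and the values are arbitrary.*

*(c) If $f$ has no sharp split and $j\ge4$, then $k=j$ and the values are arbitrary subject to $v_2<0<v_4$.*

## 4. MODEL BUILDING

Given a penalty $p_T>0$ per split and a maximal size $\bar K_T$, let $\widehat K$ minimize

$$IC(K)=T\log SSR_K+p_TK,\qquad 0\le K\le\bar K_T.$$

Define $\widehat K^\sharp$ in the same way from $SSR^\sharp_K$. Neither criterion requires knowledge of $\sigma$.

THEOREM 4. *Let Assumptions 1–3 hold, and let $p_T=o(T)$ and $K^*+4\le\bar K_T=o((\log T)^{1/4})$.*

*(a) If $\liminf p_T/\log T>2$, then $P(\widehat K=K^*)\to1$.*

*(b) If $\limsup p_T/\log T<2$, then $P(\widehat K>K^*)\to1$.*

*(c) If all splits of $f$ are sharp and $\bar K_T$ is constant, then (a) and (b) hold for $\widehat K^\sharp$ with 1 in place of 2.*

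A split adds a slope, a location and a leaf value. The criterion of Schwarz (1978) therefore has $p_T=3\log T$, and it is consistent. AIC and the criterion of Hannan and Quinn (1979) select too large a tree with probability tending to one.

REMARK 2. *The logarithmic growth is due to steep splits. If the fitted slopes are bounded by a constant, Lemmas 1 and 2 below give the upper bound $O_p(\log\log T)$ for every fixed $j$. A theory on a compact parameter space therefore cannot reveal the threshold in Theorem 4.*

## 5. CONCLUSIONS

Under Assumptions 1–3, the loss of identification in STR-Trees has an exact price. Each superfluous split contributes $2\log T$ to the likelihood ratio, once there are four of them or the true tree has a sharp split. Sharp trees need two splits to gain the same amount. Information criteria remain valid without any restriction on the parameters, provided that the penalty exceeds this price and the maximal size grows slowly.

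The results concern global least squares fits, not a greedy search. They leave open the constants for $j=2,3$ when the true tree is smooth, true trees that repeat a location, and faster growth of $\bar K_T$.

## Appendix A. PROOFS

Take $\sigma=1$. For $g\in\mathcal F_K$ put $h=g-f$ and $n=K+K^*+1$. Write

$$\|h\|^2=\sum_th(\mathbf x_t)^2,\qquad Z(h)=\frac{\sum_t\varepsilon_th(\mathbf x_t)}{\|h\|},$$

with $Z(h)=0$ if $\|h\|=0$. The *gain* of $g$ is

$$\sum_t\varepsilon_t^2-\sum_t\big(y_t-g(\mathbf x_t)\big)^2=2\|h\|Z(h)-\|h\|^2\le Z(h)^2. \tag{A.1}$$

Lebesgue measure is written $|\cdot|$, and $P$ also denotes the law of $\mathbf x_t$. Constants $C$ may depend on $m$, $\Lambda$ and $f$. They may depend on $K$ only where $K$ is fixed. An *exponential sum with $q$ terms* is a function $\sum_{k\le q}a_ke^{\boldsymbol\lambda_k'\mathbf x}$ with real coefficients and exponents.

Appendix A.1. **Three Lemmas.** Consider a class of sets with $d$ real parameters, in which membership is decided by $t$ arithmetic operations, exponentials and comparisons. Its VC dimension is at most $t^2d(d+19\log_2 9d)$; see Karpinski and Macintyre (1997) and Anthony and Bartlett (1999, Theorem 8.14). There are at most $C^n$ choices of architecture, splitting variables and sharp splits, and for each of them $t,d\le Cn$. Hence the following two classes have VC dimension at most $Cn^4$:

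- the subgraphs of the functions $\lambda h$, $\lambda\in\mathbb R$;
- the sets $E=\{\mathbf x\in Q:|h(\mathbf x)|\ge\eta\}$, where $Q$ is a box and $\eta\ge0$.

Apply the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1). They give an event $\Omega_T$, determined by the covariates and of probability tending to one, on which the following hold for all $K\le\log T$.

(U1) Every such set $E$ with $P(E)\ge Cn^4\log T/T$ contains at least $TP(E)/2$ observations.

(U2) Every box $Q$ contains at most $2TP(Q)+C\log T$ observations.

Divide each axis into $T$ closed intervals of length $1/T$. A *marking* is a set of at most $Cn$ of these intervals. It always includes the first and the last interval of each axis, and an interval containing each true location that lies in $[0,1]$.

Let $\rho_s(\mathbf x)$ be the distance from $x_s$ to the marked intervals of axis $s$. Let $Q(\mathbf x)$ be the open box with center $\mathbf x$ and half-widths $\rho_s(\mathbf x)$. Call $h$ *$A$-spread* for the marking if, for every $\mathbf x$,

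$$\big|\{\mathbf z\in Q(\mathbf x):|h(\mathbf z)|\ge|h(\mathbf x)|/A\}\big|\ge|Q(\mathbf x)|/A. \tag{A.2}$$

LEMMA 1. *Let $\Gamma\ge0$. Suppose that every split of $g$ with slope greater than $\Gamma$ has its location in a marked interval or outside $(0,1)$. Then $h$ is $A$-spread with $A=e^{Cn(1+\Gamma)}$.*

*Proof.* Fix $Q=Q(\mathbf x)$ of positive volume. Consider a split of $f$, or a split of $g$ with slope greater than $\Gamma$. Its hyperplane does not meet $Q$. If the split is sharp, $G$ is constant on $Q$. Otherwise, $G$ and $1-G$ are single exponentials divided by $1+e^{-\gamma|z_s-c|}$. This denominator is an exponential sum with two terms on $Q$, with values in $[1,2]$.

For the remaining splits use the denominator $1+e^{-\gamma(z_s-c)}$, which varies by a factor of at most $e^\Gamma$ on $Q$. Clearing denominators gives $h=N/D$ on $Q$. Here $N$ is an exponential sum with $q=(n+1)2^n$ terms, and $\sup D/\inf D\le(2e^\Gamma)^n$.

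It remains to prove (A.2) for $N$. This is an elementary form of the pointwise Remez inequality of Borwein and Erdélyi (2000). For any vector $\mathbf v$, the sequence $i\mapsto N(\mathbf x+i\mathbf v)$ satisfies a nontrivial linear recurrence of order $q$ with constant coefficients. Shift the recurrence so that its coefficient of largest modulus multiplies $N(\mathbf x)$. Then

$$|N(\mathbf x+i\mathbf v)|\ge|N(\mathbf x)|/q\quad\text{for some }i\text{ with }1\le|i|\le q.$$

Let $\mathbf v$ range over $(Q-\mathbf x)/q$. One value of $i$ works on a set of measure at least $|Q|q^{-m}/(2q)$. The image of that set under $\mathbf v\mapsto\mathbf x+i\mathbf v$ lies in $Q$ and has at least the same measure.

Q.E.D

LEMMA 2. *Let $K\le\log T$ and $A\ge1$, and let $\mathfrak M$ be a nonrandom family of markings. On $\Omega_T$, with conditional probability at least $1-C(\log T)^{-2}$ given the covariates,*

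$$Z(h)^2\le2\log\#\mathfrak M+Cn^4\log(An\log T)$$

*for every $g\in\mathcal F_K$ such that $h$ is $A$-spread for some marking in $\mathfrak M$.*

*Proof.* The argument bounds the share of $\|h\|^2$ that a single observation can carry, as in the sensitivity method of Langberg and Schulman (2010). Fix a marking. By (A.2) and (U1),

$$h(\mathbf x_t)^2\le e_t^2\|h\|^2,\qquad e_t^2=\min\Big\{1,\frac{b}{T|Q(\mathbf x_t)|}\Big\},\qquad b=CA^3n^4\log T.$$

Indeed, if $T|Q(\mathbf x_t)|\le b$ there is nothing to prove. Otherwise the set in (A.2) contains at least $T|Q(\mathbf x_t)|/(2\Lambda A)$ observations.

We next bound $S=\sum_te_t^2$. By (U2), at most $Cn\log T$ observations have some $\rho_s\le1/T$. The rest of each axis splits dyadically into at most $Cn\log T$ intervals, on each of which $\rho_s$ is at least the length of the interval. If $R$ is a product of such intervals, then $|Q(\mathbf x)|\ge|R|$ on $R$. By (U2), the observations in $R$ contribute to $S$ at most

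$$(2\Lambda T|R|+C\log T)\min\{1,b/(T|R|)\}\le Cb.$$

There are at most $(Cn\log T)^m$ such products, so $S\le(An\log T)^C$.

The unit vectors $(h(\mathbf x_t)/\|h\|)_t$ come from a VC-subgraph class and have envelope $(e_t)$. By Theorem 2.6.7 of van der Vaart and Wellner (1996), their Euclidean covering number at radius $\delta\in(0,1)$ is at most $(C(1+\sqrt S)/\delta)^{Cn^4}$. Take $\delta=1/\log T$, and put

$$L=2\log\#\mathfrak M+C_0n^4\log(An\log T)$$

with $C_0$ large. A Gaussian union bound gives $|Z|\le\sqrt L$ at all points of all the nets, except with probability $C(\log T)^{-2}$.

For one marking, Dudley's entropy bound shows that the largest increment of $Z$ over distance $\delta$ has expectation at most $C\delta\sqrt L$. By Gaussian concentration and a union bound over $\mathfrak M$, all these increments are at most $C\delta\sqrt L$, with an exceptional probability of the same order. Thus $Z(h)^2\le(1+C\delta)L$. Since $\log\#\mathfrak M\le Cn\log T$, the term $C\delta L$ is absorbed in the remainder.

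Q.E.D

Take $\Gamma=0$ and mark all locations of $g$. This requires at most $(mT+1)^K$ markings. Lemmas 1 and 2 show that, with probability tending to one,

$$\sup_{g\in\mathcal F_K}Z(g-f)^2\le2K\log T+Cn^4(n+\log\log T)\quad\text{for all }K\le\log T. \tag{A.3}$$

The next lemma shows that $K^*$ of the splits are needed to reproduce $f$.

LEMMA 3. *Fix $K$. Let $g_i\in\mathcal F_K$, and let $w_i\to0$, $\eta_i\to0$ and $\Gamma_i\to\infty$ be positive sequences with $|\{|g_i-f|>\eta_i\}|=o(w_i)$. For all large $i$, the splits $v$ of $f$ can be matched to distinct splits of $g_i$ on the same variables, so that:*

- *if $v$ is smooth, its match has slope at most $\Gamma_i$;*
- *if $v$ is sharp, its match has location within $w_i$ of $c_v$.*

*Proof.* It is enough to obtain the matching along a subsequence of any given subsequence. We may therefore assume that the architecture and the splitting variables are fixed, that all slopes and locations converge in the extended real line, and that $g_i\to f$ almost everywhere. For each $v$ we find a match whose location tends to $c_v$. By Assumption 3, these matches are distinct.

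*Restriction to a line.* Restrict $g_i$ to a line parallel to an axis, with coordinate $u$. Let $J$ be a compact interval containing no limit of a location on that axis. On $J$ we have $g_i=N_i/D_i$, where $N_i$ is an exponential sum with $q=(K+1)2^K$ terms. The denominator $D_i$ is the product of the factors $1+e^{-\gamma|u-c|}$ of the smooth splits on that axis.

Along a subsequence, each factor converges uniformly on $J$. If its slope has a limit $\gamma\in(0,\infty)$ and its location has a finite limit $c$, the limit is $1+e^{\pm\gamma(u-c)}$, whose complex zeros have real part $c$. In all other cases the limit is a positive constant. So $D_i\to D$, a positive exponential sum with $2^K$ terms.

Every Hankel matrix $[N_i(u+(k+l)\tau)]_{k,l}$ with arguments in $J$ has rank at most $q$. Suppose that $g_i\to\varphi$ almost everywhere on $J$. Then the Hankel matrices of $N=\varphi D$ have rank at most $q$ for almost all $(u,\tau)$ whose arguments lie in $J$.

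*Smooth splits.* Choose a line through the box in the definition of visibility on which $g_i\to f$ almost everywhere. Take $J$ inside that box. Then $N=fD$ is analytic on $J$, and its Hankel determinants of order $q+1$ vanish. Take finite differences in the rows and columns and let $\tau\to0$. This gives

$$\det\big[N^{(k+l)}(u)\big]_{0\le k,l\le q}=0.$$

The determinant is the Wronskian of the analytic functions $N,N',\dots,N^{(q)}$, so they are linearly dependent. Hence $N$ solves a linear differential equation with constant coefficients and extends to an entire function.

The pole of $f=N/D$ with real part $c_v$ must therefore be a zero of $D$. Thus some split of $g_i$ has location tending to $c_v$ and a finite limiting slope.

*Sharp splits.* Suppose that, along a subsequence, no split of $g_i$ on variable $s_v$ has its location within $w_i$ of $c_v$. Put $u=(x_{s_v}-c_v)/w_i$. Take a small closed neighborhood of the point in the definition of visibility, on which the jump of $f$ stays away from zero.

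By Fubini's theorem there are lines through this neighborhood on which the set $\{u\in[-1,1]:|g_i-f|>\eta_i\}$ has measure tending to zero. Along a further subsequence, $g_i$ converges almost everywhere on these lines to $a+b\mathbf 1\{u>0\}$, with $b\ne0$.

Apply the restriction argument in the coordinate $u$, with $J=[-\frac12,\frac12]$. Use Hankel matrices of order $2q+1$, with $(u,\tau)$ chosen so that the argument is positive exactly when $k+l\ge2q$. The matrices of $N$ and of $aD$ both have rank at most $q$. Their difference is the matrix of $bD\mathbf 1\{u>0\}$. That matrix vanishes above the antidiagonal and is nonzero on it, so it has rank $2q+1$. This is a contradiction.

Q.E.D

Appendix A.2. **Proof of Theorem 3.** Almost surely, the observations have distinct coordinates on each axis, and none lies on the hyperplane of a true split. Fix such a sample.

We let $\Gamma\to\infty$ and use splits on one variable $u$, with slopes $a\Gamma+O(1)$. For such a split,

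$$\log G=a\Gamma\min(0,u-c)+O(1),\qquad\log(1-G)=-a\Gamma\max(0,u-c)+O(1)$$

on $[0,1]$. A product of these factors therefore has logarithm $\Gamma\psi(u)+O(1)$, where $\psi$ is concave and piecewise linear. We say that the product *peaks* at $z$ if $z$ is the unique maximizer of $\psi$.

Suppose that $z$ is the coordinate of observation $t$. Then the product, divided by its value at $z$, converges on the sample to the indicator of $t$. The same is true after multiplication by a fixed function that is positive at $\mathbf x_t$.

*A chain of splits.* Let $G_0$ have slope $\Gamma$ and location $c_0$. Let $H_1,\dots,H_k$ have slope $2\Gamma$ and locations $z_1>\dots>z_k>c_0$. Split a leaf of weight $1-G_0$ by $H_1$, then split its $(1-H_1)$-child by $H_2$, and so on. This creates leaves with weights

$$(1-G_0)H_i\prod_{l<i}(1-H_l),\qquad i=1,\dots,k. \tag{A.4}$$

The corresponding $\psi$ has slope at least 1 to the left of $z_i$ and at most $-1$ to its right. So the $i$th product peaks at $z_i$.

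*(b)* Any leaf of $f$ has a weight $B$ that is positive everywhere. Split it by $G_0$ on the first variable, with $c_0=1/2$, and attach a chain of $j-1$ splits. Take boxes whose projections on that variable are disjoint and lie in $(1/2,1)$. Let the $z_i$ be the coordinates of the chosen observations. The span of the new tree contains $f$ and $B$ times each function in (A.4). This proves (b).

*(a)* Take a point at which the sharp split $v$ is visible. Some leaf below the $(1-G_v)$-child has weight $(1-G_v)B'$ with $B'>0$ near this point. Choose the boxes near the point, with disjoint projections on variable $s_v$ lying to the right of $c_v$.

Replace $G_v$ by the transition $G_0$ with the same location and slope $\Gamma$. The modified function converges to $f$ on the sample. Attach a chain of $j$ splits to the chosen leaf. The new span contains the modified function and $B'$ times each function in (A.4). This proves (a).

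*(c)* Work on the first variable, below a leaf of $f$ with weight $B>0$. Let the first four boxes have projections $(0,0.1)$, $(0.1,0.2)$, $(0.6,0.7)$ and $(0.7,0.8)$. Let $z_1<z_2<z_3<z_4$ be the coordinates of the chosen observations. Then

$$\theta=\frac{z_3-z_2}{z_4-z_2}\in\Big(\frac12,1\Big).$$

For $r>0$ put $\gamma=\theta\Gamma-(\log r)/(z_4-z_2)$. Let $G_1,G_2,G_3,G_4$ have locations $z_1,z_2,z_3,z_4$ and slopes $\Gamma+\gamma,\ \gamma,\ \Gamma,\ \Gamma$, respectively. Make four splits:

1. split the leaf by $G_3$;
2. split the node $G_3$ by $G_1$;
3. split the node $G_3G_1$ by $G_2$;
4. split the node $G_3(1-G_1)$ by $G_4$.

Define $W=G_3G_1e^{-\gamma(u-z_2)}$. A transition with slope $\lambda$ and location $c$ satisfies $1-G=Ge^{-\lambda(u-c)}$. Since the slope of $G_1$ is the sum of the slopes of $G_2$ and $G_4$, we obtain the exact identities

$$G_3G_1(1-G_2)=WG_2,\qquad G_3(1-G_1)G_4=\text{const}\cdot W(1-G_4),$$

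with a positive constant. The span of the new subtree therefore contains

$$G_3(1-G_1),\qquad WG_2,\qquad WG_2-W(1-G_4)=WG_4-W(1-G_2). \tag{A.5}$$

The function $\psi$ of $W$ has slope 2 to the left of $z_1$, slope $1-\theta$ on $(z_1,z_3)$, and slope $-\theta$ to the right of $z_3$. It follows that:

- $G_3(1-G_1)$ peaks at $z_1$, where its slope changes from $1$ to $-\theta$;
- $W(1-G_2)$ peaks at $z_2$, where its slope changes from $1-\theta$ to $1-2\theta<0$;
- $WG_2$ peaks at $z_3$, where its slope changes from $1-\theta$ to $-\theta$;
- $WG_4$ peaks at $z_4$, where its slope changes from $1-\theta$ to $-\theta$.

Moreover,

$$\frac{W(z_4)}{W(z_2)}=(1+o(1))\,e^{\Gamma(z_3-z_2)-\gamma(z_4-z_2)}\to r.$$

Hence the third function in (A.5), divided by $W(z_2)/2$, converges on the sample to $r\mathbf 1\{t=t_4\}-\mathbf 1\{t=t_2\}$. As $r>0$ is arbitrary, multiplication by $B$ and scaling produce any values $v_2<0<v_4$. The first two functions in (A.5) produce arbitrary values $v_1$ and $v_3$.

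Finally, attach a chain of $j-4$ splits to the leaf $1-G_3$, using boxes with disjoint projections in $(0.8,1)$. It isolates the remaining observations.

Q.E.D

Appendix A.3. **Proof of Theorem 1.** Here $K=K^*+j$ is fixed.

*Lower bounds.* A fixed open box contains a positive fraction of the observations with probability tending to one. The largest error in the box is then positive, the smallest is negative, and both have square $2\log T+O_p(\log\log T)$.

In Theorem 3, choose the observation with the smallest error in the second box and the one with the largest error in every other box. Take $v_i=\varepsilon_{t_i}$. The limiting gain is $\sum_i\varepsilon_{t_i}^2$. This gives the lower bounds in (b) and (c).

*Part (a).* Since $f$ has gain zero, only trees with nonnegative gain matter. For them, (A.1) and (A.3) give $\|h\|^2\le4Z(h)^2\le C\log T$, with probability tending to one. Put

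$$\eta_T=(\log T)^{-1/4},\qquad w_T=(\log T)^2/T,\qquad\Gamma=\log\log T.$$

By (U1),

$$|\{|h|>\eta_T\}|\le C(\log T)^{3/2}/T=o(w_T).$$

For large $T$, every $g\in\mathcal F_K$ that satisfies this deterministic inequality admits the matching of Lemma 3. Otherwise we could select a sequence contradicting that lemma.

Mark an interval containing the location of each match of a sharp split. There are at most $C(\log T)^2$ choices for each of them. Also mark the locations in $(0,1)$ of the unmatched splits, of which there are at most $j$. The matches of smooth splits have slope at most $\Gamma$ and need no mark.

All markings obtained in this way belong to a nonrandom family $\mathfrak M$ with

$$\log\#\mathfrak M\le j\log T+C\log\log T.$$

Lemma 1 applies with $A=(\log T)^C$. Lemma 2 and (A.1) now give (a), and hence (b).

*The bound on $LR_1$ in (c).* Here all splits of $f$, and all but at most one split of $g$, have slope at most $\Gamma$. Let $G$ be the transition of the remaining split, say on the first variable. We show that $h$ is $(\log T)^C$-spread for the minimal marking. Lemma 2 with $\#\mathfrak M=1$ then completes the proof.

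Fix $\mathbf x$. On the line through $\mathbf x$ in the first direction, rescale the side of $Q(\mathbf x)$ to $(-1,1)$. On this line

$$h=\frac{(1-G)N_1+GN_2}{D}.$$

Here $N_1$ and $N_2$ are exponential sums with $q\le C$ terms and exponents bounded by $C\Gamma$, and $\sup D/\inf D\le e^{C\Gamma}$. We claim that $|h(u)|\ge e^{-C\Gamma}|h(0)|$ on a set of $u$ of measure at least $1/C$.

Let $C_1$ be a large constant. If the rescaled slope of $G$ is at most $C_1\Gamma$, or its location lies outside $(-\frac12,\frac12)$, the claim follows from the proof of Lemma 1 on $(-\frac12,\frac12)$.

Otherwise, let $M$ be the larger of $\sup|N_1|$ and $\sup|N_2|$ on $[-1,1]$. By symmetry suppose that it is $\sup|N_2|$. Nazarov (1993) proved that an exponential sum with $q$ terms satisfies, for an interval $I$ and a measurable $E\subset I$,

$$\sup_I|N|\le e^{|I|\max|\lambda_k|}\,(C|I|/|E|)^{q-1}\sup_E|N|.$$

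Hence $|N_2|\ge e^{-C_2\Gamma}M$ on at least half of $[\frac34,1]$, where $C_2$ does not depend on $C_1$. On that set $G\ge\frac12$ and $1-G\le e^{-C_1\Gamma/4}$. For $C_1>4C_2$ and large $T$, the numerator of $h$ has modulus at least $e^{-C_2\Gamma}M/4$ there. At $u=0$ its modulus is at most $M$. This proves the claim.

For each $u$ given by the claim, $G$ is constant in the other coordinates, and the proof of Lemma 1 applies in those coordinates. Fubini's theorem gives (A.2) with $A=e^{C\Gamma}=(\log T)^C$.

Q.E.D

Appendix A.4. **Proof of Theorem 2.** For the lower bound, choose $\lfloor j/2\rfloor$ boxes inside one leaf of $f$, with disjoint projections on the first variable. In each box, two sharp splits isolate the observation with the largest error.

For the upper bound, let $g\in\mathcal S_{K^*+j}$ have nonnegative gain. Match and mark $K^*$ of its splits as in Appendix A.3. On each axis, list the remaining locations in $(0,1)$ in increasing order, and mark the second, the fourth, and so on. This uses at most $\lfloor j/2\rfloor$ further marks, so

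$$\log\#\mathfrak M\le\lfloor j/2\rfloor\log T+C\log\log T.$$

The locations of $f$ and $g$ cut each axis into intervals, and each of these has an endpoint in a marked interval. Hence $h$ is constant, and equal to $h(\mathbf x)$, on the orthant of $Q(\mathbf x)$ that points toward those endpoints. Thus $h$ is $2^m$-spread, and Lemma 2 with (A.1) gives the result.

Q.E.D

Appendix A.5. **Proof of Theorem 4.** *Sizes below $K^*$.* There is $\eta>0$ such that $|\{|g-f|>\eta\}|>\eta$ for all $g\in\mathcal F_{K^*-1}$. Otherwise Lemma 3, with $\eta_i=1/i$ and $w_i=i^{-1/2}$, would find $K^*$ distinct splits in a tree that has fewer.

By (U1), $\|h\|^2\ge T/C$ uniformly over these trees. Then (A.1) and (A.3) give $SSR_K\ge\sum_t\varepsilon_t^2+T/C$ for all $K<K^*$, with probability tending to one. Since $SSR_{K^*}\le\sum_t\varepsilon_t^2$ and $p_T=o(T)$, we obtain $P(\widehat K<K^*)\to0$.

*Sizes above $K^*$.* By (A.3) and the condition on $\bar K_T$, uniformly over $j\ge1$ with $K^*+j\le\bar K_T$,

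$$0\le LR_0\le LR_j\le(2+o_p(1))(K^*+j)\log T. \tag{A.6}$$

These quantities are $o_p(T)$, and $\sum_t\varepsilon_t^2/T\to1$ in probability. Therefore, uniformly in $j$,

$$IC(K^*+j)-IC(K^*)=jp_T-(1+o_p(1))(LR_j-LR_0). \tag{A.7}$$

In case (a), choose $\delta>0$ with $p_T\ge(2+2\delta)\log T$ for large $T$. By (A.6), with probability tending to one the difference (A.7) is positive for all $j>2K^*/\delta$. For the finitely many remaining $j\ge1$, it is positive by Theorem 1(a).

In case (b), Theorem 1 gives $LR_4-LR_0=(8+o_p(1))\log T$. So (A.7) is negative at $j=4$ with probability tending to one, and $\widehat K>K^*$.

For (c), the argument for sizes below $K^*$ is unchanged. Use Theorem 2 in (A.7). Its leading term is at most $j\log T$ for every $j$, and it equals $2\log T$ at $j=2$.

Q.E.D
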